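# Asset-Backed Securitization: Short Proofs of the 1/2-Approximation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mansini and Pferschy studied the selection of linearly amortized assets at equally spaced dates and stated a worst-case ratio of 1/2 for two heuristics, ABS-ext-Greedy and ABS-Knap. We give short, self-contained proofs of both bounds which never determine an optimal solution of the LP-relaxation. As in the original analysis, no asset exceeds the loan in principal or duration, and a portfolio that fits under the loan continues to fit. ABS-ext-Greedy is taken in the form used in the original proof, which requires correcting one loop index in its printed listing. Our argument closes a gap in the analysis of ABS-Knap and gives the same ratio for a third heuristic, ABS-Comb. An example shows that the bound for ABS-Knap fails for unequally spaced dates.

**Keywords:** asset-backed securitization, worst-case analysis, knapsack problem

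## 1. Introducing the problem and its worst-case bounds

In an Asset-Backed Securitization (ABS) a financial institution obtains a long term loan and repays it by handing over assets, such as lease contracts, at a sequence of *settlement dates*. The total outstanding principal of these assets must not exceed that of the loan, and should follow it as closely as possible. Under *Italian amortization* the outstanding principal of each asset decreases linearly.

Mansini and Speranza [6] treated selection at a single date as a multidimensional knapsack problem. Mansini and Pferschy [4] introduced the model with several dates, and later considered a two-period model [5]. The main theoretical result of [4], its Theorems 7 and 8, is that ABS-ext-Greedy and ABS-Knap reach at least half of the optimal value.

Both proofs in [4] rest on a description of the optimal LP solution, obtained by cyclic exchanges between pairs of assets and pairs of dates. The proof for ABS-Knap applies that description again to an auxiliary problem and then compares two relaxations at every date. It also uses the claim that each residual knapsack problem attains half of its LP value. This claim fails when an asset exceeds the residual capacity (see Section 4). We are not aware of a later proof.

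The closest related work is by Della Croce, Pferschy and Scatamacchia [2] on the incremental knapsack problem, where weights are constant in time. Assuming that every item fits in the first period, they prove the ratio 1/2 for the analogue of ABS-ext-Greedy by bounding each period separately. They also show that the analogue of ABS-Knap has no constant ratio. A proof for ABS-Knap must therefore use the special form of (ABS).

Our aim is to replace the LP analysis by one inequality, the classical argument of Dantzig [1] for the continuous knapsack problem (see also [3]). Section 2 gives the model. In Section 3.1 the greedy bound follows in a few lines; we keep the two phases of [4] and argue period by period as in [2]. Section 3.2 contains the new idea, which is to freeze the outstanding principals between settlement dates. Section 4 gives counterexamples that explain the form of the statements. No result of the cited papers is used without proof.

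## 2. Formal problem definition

Time is integer. As in [4, Section 2], the settlement dates are $t_j=jr$ for $j=0,\dots,T$, where $r$ is a positive integer, and the loan ends at $n=t_{T+1}=(T+1)r$. *Period* $j$ consists of the times $t_j\le t<t_{j+1}$. The outstanding principal of the loan at $t_j$ is $K_j$ (written $C_{0j}$ in [4]), with $K_0=C$.

Asset $i\in\{1,\dots,m\}$ has initial principal $0<C_i\le C$ and integer duration $n_i$, where $n\ge n_1\ge\dots\ge n_m\ge1$. It is *alive* at $t$ if $n_i>t$. With $x^+=\max\{x,0\}$, its outstanding principal and its profit when selected at $t_j$ are

$$w_i(t)=C_i\Big(1-\frac{t}{n_i}\Big)^+,\qquad p_{ij}=\sum_{t\ge t_j}w_i(t)=\tfrac12\,(n_i-t_j+1)\,w_i(t_j).$$

A *portfolio* is a vector $X\in[0,1]^m$, and sets of assets are identified with their incidence vectors. We write $w_X(t)=\sum_iX_iw_i(t)$ and $p_j(X)=\sum_iX_ip_{ij}$, and extend other asset data in the same way. A portfolio $X$ *fits at* $t_j$ if $w_X(t_j)\le K_j$.

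Problem (ABS) asks for sets $O_0\subseteq\dots\subseteq O_T$, with $O_j$ fitting at $t_j$, which maximize the total profit

$$\sum_{j=0}^{T}\ \sum_{t=t_j}^{t_{j+1}-1}w_{O_j}(t). \tag{1}$$

In the variables of [4], the $i$-th entry of $O_j$ is $\sum_{k\le j}x_{ik}$. The LP-relaxation allows fractional portfolios. Its optimal value $v^{LP}$ is an upper bound on the optimal value of (ABS).

The algorithms of [4], including the one for the relaxation, check only the constraint of the current date. They thus presuppose the following property, which we assume throughout.

> **(F)** A portfolio that fits at some settlement date also fits at all later ones.

Since $w_i(t)/(n-t)$ is nonincreasing, (F) holds whenever $K_j/(n-t_j)$ is nondecreasing. This covers every loan with constant or increasing principal installments, in particular the Italian and French loans of [4].

## 3. Analysis of the approximation algorithms

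Let $[k]=\{1,\dots,k\}$. We exclude the trivial case in which all assets fit together at $t_0$, and let $s$ be the smallest index such that $[s]$ does not fit at $t_0$. Both $[s-1]$ and $\{s\}$ fit at $t_0$. From now on $O_0,\dots,O_T$ is an optimal solution of the relaxation. We use only that $O_j$ fits at $t_j$.

### 3.1. Prefixes and the greedy heuristic

A *prefix* is a portfolio consisting of $[k-1]$ and a fraction in $[0,1]$ of asset $k$, for some $k$.

**Lemma 1.** *Let $a_i=\rho_ib_i$, where $b_i\ge0$ and $1\ge\rho_1\ge\dots\ge\rho_m\ge0$. Then every portfolio $X$ and every prefix $B$ satisfy*

$$a(X)-a(B)\le\big(b(X)-b(B)\big)^+.$$

**Proof:** With $k$ as in the definition of a prefix, $(X_i-B_i)(\rho_i-\rho_k)b_i\le0$ for every $i$. Summing gives $a(X)-a(B)\le\rho_k\,(b(X)-b(B))$. □

For $t\ge t_j$ we may take $a_i=w_i(t)$ and $b_i=w_i(t_j)$, with $\rho_i=\big(1-\frac{t-t_j}{n_i-t_j}\big)^+$ if $n_i>t_j$ and $\rho_i=0$ otherwise. Hence, for every prefix $B$,

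$$w_{O_j}(t)-w_B(t)\le\big(K_j-w_B(t_j)\big)^+\qquad(t\ge t_j). \tag{2}$$

Let $t_h$ be the first settlement date at which $[s]$ fits, with $h=T+1$ if there is none. Algorithm ABS-ext-Greedy proceeds as follows.

1. At $t_0$, select whichever of $X=[s-1]$ and $X=\{s\}$ has the larger value of $\sum_{t<t_h}w_X(t)$.
2. For $j=h,\dots,T$, extend the portfolio at $t_j$ to the largest set $[k]$ that fits.

This is the algorithm analyzed in the proof of [4, Theorem 7], where the heuristic differs from the LP solution by one fractional asset in every period from $t_h$ on. The printed listing starts its greedy loop one date later. Section 4 shows that the bound is false without this correction.

**Theorem 2.** *For the model of Section 2,* ABS-ext-Greedy *as stated above has value at least $\frac12v^{LP}$. In particular, it is a $\frac12$-approximation algorithm for (ABS).*

**Proof:** Let $t$ lie in period $j$. If $j<h$, then $[s]$ does not fit at $t_j$, so (2) gives $w_{O_j}(t)\le w_{[s-1]}(t)+w_s(t)$. Step 1 therefore earns at least half of the part of (1) before $t_h$.

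If $j\ge h$, the algorithm holds a set $[k]$ with $k\ge s$. For $k=m$ nothing is lost. Otherwise $[k+1]$ does not fit, and (2) gives

$$w_{O_j}(t)\le w_{[k]}(t)+w_{k+1}(t)\le2\,w_{[k]}(t),$$

because $w_{k+1}(t)\le C(1-t/n_s)^+\le w_{[s]}(t)$. □

*Example.* Take $K_j=2\ell(1-t_j/n)$ and three assets of duration $n$ with principals $\ell$, $\ell+1$ and $2\ell$, in this order. The algorithm selects only the second asset, while the optimum selects the third. The ratio $(\ell+1)/(2\ell)$ tends to $1/2$.

### 3.2. The knapsack based heuristics

At each date $t_j$, algorithm ABS-Knap adds a set $Y$ of unselected assets which maximizes $p_j(Y)$ subject to the enlarged portfolio fitting at $t_j$. Let $v_j$ be this maximum and $A_j$ the resulting portfolio. The value of the algorithm is $v_0+\dots+v_T$.

A rejected asset tells us how full the portfolio is only at a settlement date. We therefore freeze the principals within each period, up to an integer horizon $d$ with $r\le d\le n$, to be chosen later. For $t\ge r$ and $j\ge1$ put

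$$\tau(t)=\begin{cases}r\lfloor t/r\rfloor&\text{if }t<d,\\ t&\text{if }t\ge d,\end{cases}\qquad\qquad q_{ij}=\sum_{t\ge t_j}w_i(\tau(t)).$$

The map $\tau$ is nondecreasing, and terms with $t\ge n$ vanish. The next lemma bounds the cost of freezing.

**Lemma 3.**

*(a) If $n_i\ge\min\{t_{j+1},d\}$, then $q_{ij}\le2p_{ij}$.*

*(b) The ratio $q_{i1}/p_{i0}$ is at most 1 and is a nondecreasing function of $n_i$.*

**Proof:** (a) If $n_i\le t_j$, both sides vanish. Otherwise it suffices to show $q_{ij}\le(n_i-t_j)w_i(t_j)$. Every term of $q_{ij}$ is at most $w_i(t_j)$. If $n_i\ge d$, only $n_i-t_j$ terms are nonzero and we are done. If $n_i\ge t_{j+1}$, put $u=r\lfloor n_i/r\rfloor$. There are $u-t_j$ terms with $t<u$, and the others sum to at most

$$r\,w_i(u)\le(n_i-t_j)\,w_i(u)=(n_i-u)\,w_i(t_j).$$

(b) Since $\tau(t)\ge t-r$, we have $q_{i1}\le p_{i0}$. The ratio equals $2\lambda(x)/(x(x+1))$ at $x=n_i$, where $\lambda(x)=\sum_{t\ge r}(x-\tau(t))^+$. So we need $\lambda(x+1)\ge(1+2/x)\lambda(x)$, which is trivial for $x<r$.

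For $x\ge r$, the set $I=\{t\ge r:\tau(t)\le x\}$ is an interval starting at $r$ and containing $x$. On $I$ the mean of $t$ is at least $(r+x)/2$, and the mean of $t\bmod r$ is at most $r/2$. Hence the mean of $\tau(t)$ is at least $x/2$, that is, $\lambda(x)\le|I|\,x/2$. The claim follows from $\lambda(x+1)=\lambda(x)+|I|$. □

**Theorem 4.** *For the model of Section 2,* ABS-Knap *has value at least $\frac12v^{LP}$. In particular, it is a $\frac12$-approximation algorithm for (ABS).*

**Proof:** We first replace the knapsack solutions by greedy ones. Put $P_0=A_0$. For $j\ge1$, start from

$$P_{j-1}\cup\{i\in A_j:n_i>t_{j+1}\},$$

scan the other assets in the order $1,\dots,m$, and add each one for which the enlarged set fits at $t_j$. Call the result $P_j$. It need not fit at $t_j$, but

$$p_j(P_j\setminus P_{j-1})\le v_j. \tag{3}$$

Indeed, let $Y$ consist of the assets of $P_j\setminus P_{j-1}$ alive at $t_j$. All assets of $A_{j-1}$ alive at $t_j$ belong to $P_{j-1}$, so $Y$ is disjoint from $A_{j-1}$. If the scan added an asset, then $P_j$ fits at $t_j$, and hence so does $A_{j-1}\cup Y$. If it added none, then $Y\subseteq A_j$. In both cases ABS-Knap could have chosen $Y$, which proves (3).

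Next we choose the horizon. Call an asset *missing* at a time $t$ of period $j\ge1$ if it is alive at $t$ and not in $P_j$. Let $d-1$ be the last time at which an asset is missing, let $c$ be such an asset, and put $Z=A_0\cup\{c\}$. Then $n_c\ge d$, and $c\notin P_j$ whenever $t_j<d$. If no asset is ever missing, put $d=r$ and $Z=A_0$. For $j\ge1$ define

$$D_j=\big\{i\in P_j\setminus P_{j-1}:n_i\ge\min\{t_{j+1},d\}\big\},\qquad E_j=Z\cup D_1\cup\dots\cup D_j.$$

Let $B$ be the prefix with $w_B(0)=C$. We claim that for every $t$ in a period $j\ge1$,

$$w_{O_j}(t)-w_B(t)\le w_{E_j}(\tau(t))-w_B(\tau(t)). \tag{4}$$

If $t\ge d$, then $\tau(t)=t$. Every asset alive at $t$ lies in $P_j$ and has duration greater than $d$, so it lies in $E_j$. This gives (4).

If $t<d$, then $\tau(t)=t_j$, and the scan at $t_j$ rejected $c$. At that moment each asset in the current set either belonged to $P_{j-1}$, or had $n_i>t_{j+1}$, or had $n_i\ge n_c\ge d$. In each case, if it is alive at $t_j$, it lies in $E_j$. Since also $c\in E_j$, we get $w_{E_j}(t_j)>K_j$. By (F) we have $K_j\ge w_B(t_j)$, so (4) follows from (2).

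In period 0, (2) gives $w_{O_0}(t)\le w_B(t)$. Summing this and (4) over time, and then using Lemma 3(a) and (3), we obtain

$$\begin{aligned}v^{LP}&\le p_0(B)+q_1(Z)-q_1(B)+\sum_{j=1}^Tq_j(D_j)\\&\le p_0(B)+q_1(Z)-q_1(B)+2\sum_{j=1}^Tv_j.\end{aligned}$$

By Lemma 3(b), Lemma 1 applies with $a_i=q_{i1}$ and $b_i=p_{i0}$. It yields

$$p_0(B)+q_1(Z)-q_1(B)\le\max\{p_0(B),\,p_0(Z)\}\le2v_0,$$

where the last step holds because each of $[s-1]$, $\{s\}$, $A_0$ and $\{c\}$ fits at $t_0$. □

Algorithm ABS-Comb of [4] selects $A_0$ at $t_0$. At each later date it scans the unselected assets in order and adds every asset that still fits. No worst-case bound is given for it in [4].

**Corollary 5.** *For the model of Section 2,* ABS-Comb *has value at least $\frac12v^{LP}$.*

**Proof:** Let $P_j$ be its portfolio at $t_j$ and $v_j$ the profit added at that date. Then (3) holds with equality, and the rest of the proof above is unchanged. □

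*Example.* Take $r=1$, $n\ge2$ and $K_j=n-j$, with two assets $(C_1,n_1)=(2,n)$ and $(C_2,n_2)=(n,1)$. Both algorithms select asset 1 at $t_0$ and earn $n+1$. Selecting asset 2 at $t_0$ and asset 1 at $t_1$ earns $2n-1$. Thus both bounds are asymptotically tight.

## 4. Three counterexamples

The following instances are not needed for the proofs.

*The loop index in* ABS-ext-Greedy. Read literally, [4, Figure 6] completes $[s]$ at $t_h$ and adds nothing else at that date. Take $r=5$, $T=1$, $K_0=120$ and $K_1=60$. There are seven assets of duration 6, with $C_2=61$ and all other principals equal to 60. The listing selects asset 2 at $t_0$ and asset 1 at $t_1$, for a value of $213.5+10=223.5$. Selecting two assets of principal 60 at $t_0$ and four more at $t_1$ is feasible and gives $460>2\cdot223.5$.

*The comparison at each date.* The proof of [4, Theorem 8] claims that $v_j$ is at least half of the profit added by the LP solution at $t_j$. Take $r=2$, $T=1$, $K_0=6$, $K_1=3$ and two assets of principal 6 and duration 3. One is selected at $t_0$. At $t_1$ the residual capacity is 1 and the other asset has outstanding principal 2. Hence $v_1=0$, while the LP solution adds a profit of 1.

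*Unequally spaced dates.* Theorem 4 does not extend to arbitrary dates. Take the settlement dates $0,1,119,165,181,193,201$ and $K_j=1200$ for all $j$. There are twelve assets:

- one with outstanding principal $4(300-t)^+$;
- three long assets with outstanding principal $1.001\,(600-t)^+$;
- eight short assets with outstanding principal $5(212-t)^+$.

No two assets fit together at time 0. ABS-Knap selects the first one, whose profit $180\,600$ is the largest, and continues as follows.

| Date | 1 | 119 | 165 | 181 | 193 | 201 |
|---|---|---|---|---|---|---|
| Residual capacity | 4 | 476 | 425 | 414 | 392 | 364 |
| Principal of a long asset (rounded down) | 599 | 481 | 435 | 419 | 407 | 399 |
| Principal of a short asset | 1055 | 465 | 235 | 155 | 95 | 55 |
| Short assets selected | 0 | 1 | 1 | 2 | 4 | none left |

No long asset fits at any of these dates, and the final value is $180\,600+36\,255=216\,855$. Selecting the three long assets at the dates 0, 1 and 201 is feasible and earns more than

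$$180\,300+179\,700+79\,800=439\,800>2\cdot216\,855.$$

All capacity comparisons after time 0 are strict. The example therefore remains valid for $K_j=1200(1-t_j/n)$ with $n$ large.

## 5. Conclusion and future research

For the model of Section 2, the tight ratio 1/2 of ABS-ext-Greedy (with the corrected loop index), ABS-Knap and ABS-Comb follows from comparing portfolios with prefixes. The two knapsack based heuristics additionally need the elementary estimates of Lemma 3, which is where equal spacing enters. We leave open the exact worst-case ratio of ABS-Knap for arbitrary settlement dates, which by Section 4 is below 1/2.
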